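\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[hmargin=2.5cm,vmargin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Nm}{\mathrm{N}}
\newcommand{\SiLU}{\mathrm{SiLU}}

\begin{document}

\title{Cone Recomputation Is Optimal: Unconditional Lower Bounds for Patching Sweeps of Smooth Networks and Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An exhaustive patching sweep evaluates a neural network once for every candidate intervention. A reactive engine restricts each evaluation to the downstream cone of the intervention, which saves a factor of two on a uniform stack of layers. We ask whether any other exact algorithm can do better, as backpropagation does for infinitesimal interventions. Our lower bounds for exact sweeps use no complexity assumption and hold for almost all weights, even if the weights are preprocessed for free. First, take any directed acyclic network with GELU, SiLU, softplus, logistic or $\tanh$ units, and any workload of interventions at disjoint sites. If the reactive engine evaluates $m$ nodes, then every program that computes the results from the inputs and biases has at least $m$ wires, even if its gates are arbitrary continuously differentiable functions. This is tight up to a constant on every graph of bounded in-degree. Second, for a Llama-style transformer we determine exactly how many exponentials and logarithms a sweep requires. The answer is the number the reactive engine uses. Third, we determine the total arithmetic cost of that sweep up to subpolynomial factors, under mild conditions on the dimensions. Fast matrix multiplication accounts for the entire possible polynomial saving. At finite precision we prove that, under the Strong Exponential Time Hypothesis, even detecting one influential head in a transformer with $L$ layers, $H$ heads per layer and $n$ tokens takes time $(LHn)^{2-o(1)}$ in the worst case.
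\end{abstract}

\section{Introduction}

Causal tracing \cite{meng} and automated circuit discovery \cite{conmy} overwrite one part of a network, read a metric, and repeat this for every candidate part. If the changes were infinitesimal, one backward pass would give all the answers at a constant multiple of the cost of a forward pass \cite{bs}. For finite changes, practitioners either run the network once per site or accept a gradient approximation that can miss important sites \cite{atp}.

Khemais \cite{cost} analyses what caching contributes. A reactive engine recomputes only the downstream cone $\V_s^+$ of a site $s$, so a sweep costs $\sum_s|\V_s^+|$ node evaluations. The speedup over full recomputation tends to $2$ on a uniform stack, and to $(q+2)/(q+1)$ or $q+2$ when layer costs vary regularly with index $q$. A sequel \cite{ceiling} obtains a ceiling of $2$ for per-node sweeps whenever no layer dominates. These results describe one algorithm. A different algorithm need not compute the patched activations at all, since only one number per site is wanted. It could use derivatives, share work between interventions, or compile the weights into an unrelated circuit.

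The question behind this accounting is how much recomputation is \emph{necessary}. We answer it for smooth networks.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Optimality on every graph.} For almost all weights, the number of nodes the reactive engine evaluates is a lower bound on the size of any exact differentiable program (Theorem~\ref{thm:main}). This covers sweeps, persistent mutations, batches and greedy searches. In particular, finite interventions admit no analogue of backpropagation on any bounded-degree graph whose cones have superlinear total size.
\item \textbf{The exact cost of a transformer sweep.} For almost all weights of a transformer with causal attention, rotary embeddings, RMS normalization and SwiGLU, we give the minimum number of exponentials and logarithms in closed form (Theorem~\ref{thm:calls}). In this measure, the best speedup of any algorithm over full recomputation is $2+O(1/L)$.
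\item \textbf{Total arithmetic.} Every program for that sweep implicitly performs a direct sum of matrix products (Theorem~\ref{thm:rank}). This gives matching upper and lower bounds on the exponent of its cost (Corollary~\ref{cor:exponent}).
\item \textbf{Finite precision.} Under SETH, the cost of one pass per head remains necessary in the worst case, up to subpolynomial factors, with short rational weights and constant additive error (Theorem~\ref{thm:seth}).
\end{enumerate}

\section{Related Work}

\paragraph{Sweeps and incremental evaluation.} The upper bounds that we match are those of \cite{cost,ceiling}. Attribution patching and its corrections \cite{atp,zhang} estimate the same effects from derivatives. Classical optimality results for change propagation \cite{reps} concern algorithms that must maintain all intermediate values, a requirement we do not impose. Lower bounds are known for specific dynamic algebraic problems \cite{fhm}. The Boolean analogue of a sweep is fault simulation, for which Harel and Krishnamurthy \cite{harel} gave evidence against linear-time algorithms by reductions.

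\paragraph{Hardness of transformers.} The closest lower bounds are those of Saha, Xu, Ye and Yu \cite{saha} for one forward pass of specially constructed transformers. They prove $LHn^{2-o(1)}$ under SETH at small width. At width $\Theta(n)$ they prove $LHn^{\omega-o(1)}$ for circuits with $\exp$ and $\log$ gates when $\omega>2$. Lin and Myrisiotis \cite{lin} extend the latter to branching machines and to $\omega=2$. Hardness of one pass does not decide the cost of a sweep, whose runs all share one input and one set of weights. Theorem~\ref{thm:seth} builds on the orthogonal-vectors reduction of \cite{saha}.

\paragraph{Transcendence methods.} Counting algebraically independent coefficients is a classical way to bound circuit size \cite{bcs,shoup}. We apply it to the Jacobian of a sweep, whose transcendence degree can be quadratic in the number of network parameters. Lemma~\ref{lem:ax} is due to Ax \cite{ax}, and derivations compatible with exponentiation are standard tools \cite{kirby}. Grigoriev, Singer and Yao \cite{gsy} count the roots and exponentiations needed for algebraic functions. Extracting bilinear algorithms from second-order terms goes back to Strassen \cite{strassen} and is also used in \cite{saha}.

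\section{Preliminaries}

We use two models of exact computation. In both, a program may depend arbitrarily on the weights of the network.

\begin{definition}[Differentiable program]
A \emph{differentiable program} is a finite DAG with designated outputs. Its sources are input coordinates or constants. Every other node applies to its predecessors an arbitrary real $C^1$ function defined on an open set. Its edges are called \emph{wires}.
\end{definition}

\begin{definition}[Elementary program]
An \emph{elementary program} on an open ball of real inputs is a sequence of complex-valued analytic functions on that ball. Each is a coordinate, a complex constant, or a \emph{gate} applied to earlier terms. A gate is one of $+,-,\times,/$, a root, $\exp$ or $\log$. Divisors and the operands of roots and logarithms must not vanish. The $\exp$ and $\log$ gates are \emph{calls}. A call links two terms $a$ and $e^a$, and $a$ is its \emph{exponent}.
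\end{definition}

\begin{remark}[Branching and randomness]
\label{rem:branch}
An algorithm with comparisons, loops and table look-ups executes, on each input, one of countably many programs (compare \cite{lin}). A program that is too small for our bounds will be correct only on a null set. For elementary programs this uses the fact that analytic functions agreeing on a set of positive measure agree on a ball. The algorithm therefore pays the bound on almost every input on which it is correct. By Fubini's theorem, the same holds almost surely for randomized algorithms.
\end{remark}

A nonzero analytic function has a null zero set, and there are only countably many rational linear relations. Hence functions that are analytic in $(\theta,x)$ and linearly independent over $\Q$ remain so, as functions of $x$, for almost every $\theta$. We use this repeatedly.

Let $\K$ be the fraction field of the complex-valued analytic functions on a ball with coordinates $x_i$. Let $\Omega$ be the $\K$-vector space of K\"ahler differentials of $\K$ over $\CC$. Its linear functionals correspond to the $\CC$-linear derivations of $\K$. These differentials respect algebraic identities only, so the following form need not vanish:
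\[
\eta(a)=e^{-a}\,\dd(e^a)-\dd a .
\]
The map $\eta$ is $\Q$-linear and vanishes on constants.

\begin{lemma}[Ax \cite{ax}]
\label{lem:ax}
Let $a_1,\dots,a_t$ be analytic and $\Q$-linearly independent modulo constants. Then the forms $\dd x_i$ and $\eta(a_j)$ are linearly independent over $\K$. If moreover every $a_j$ is algebraic over $\CC(x,e^{a_1},\dots,e^{a_t})$, then the $e^{a_j}$ are algebraically independent over $\CC(x)$.
\end{lemma}

\begin{proof}
Each partial derivative $\partial$ acts on $\Omega$ by $F\,\dd G\mapsto \partial F\,\dd G+F\,\dd(\partial G)$, and this action kills all the listed forms. Apply it to a shortest linear relation with one coefficient equal to $1$. It follows that all coefficients are constant.

Express the coefficients of the $\eta(a_j)$ as integer combinations $\sum_l n_{jl}\gamma_l$ of $\Q$-independent numbers $\gamma_l$. The relation becomes
\[
\sum_l\gamma_l\,\dd B_l/B_l+\dd G=0,\qquad B_l=\exp\Big(\sum_j n_{jl}a_j\Big),\quad G\in\K .
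\]
By \cite[Proposition~4]{rosenlicht}, such a relation with $\Q$-independent $\gamma_l$ forces every $B_l$ to be algebraic over $\CC$, hence constant. So all $n_{jl}$ vanish. The $\dd x_i$ are independent, so the relation is trivial.

Under the additional hypothesis, the $\eta(a_j)$ lie in the span of the $\dd x_i$ and $\dd(e^{a_j})$. These differentials are therefore independent too, which gives algebraic independence.
\end{proof}

\section{Optimal Cost of a Workload: Sweeps, Sequences and Batches}

\begin{definition}[Network and run]
A \emph{network} is a DAG with input nodes, a set $\V$ of computed nodes, and an output sink $o\in\V$. Each edge $e$ has a weight $w_e$ and a fixed patch value $z_e\in\R$. Each node $v$ has a variable $\beta_v$, which is the value of an input node or the bias of a computed node. A \emph{run} declares each edge \emph{on} or \emph{off}. It sets $h_v=\beta_v$ at inputs, and at computed nodes
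\[
h_v=\varphi(u_v),\qquad
u_v=\beta_v+\sum_{e=(v',v)\text{ on}}w_eh_{v'}+\sum_{e=(v',v)\text{ off}}w_ez_e .
\]
\end{definition}

We call the activation $\varphi$ \emph{admissible} if it is the logistic function, $\tanh$, or a real-analytic function on $\R$ satisfying
\begin{equation}
\label{eq:tail}
\log|\varphi'(u)-1|\sim-c\,u^p\qquad(u\to+\infty)
\end{equation}
for some $c>0$ and integer $p\ge1$. Softplus and SiLU satisfy \eqref{eq:tail} with $p=1$, GELU with $p=2$, and the $\tanh$ form of GELU with $p=3$.

\begin{definition}[Workload]
A \emph{workload} consists of runs $0,\dots,K$. Run $k\ge1$ is obtained from an earlier run $\bar k$, its \emph{parent}, by switching the state of every edge in a set $s_k$. The \emph{sites} $s_1,\dots,s_K$ are pairwise disjoint. The result of the workload is $Y(\beta)=(h_{o,0},\dots,h_{o,K})$, where the second index names the run.
\end{definition}

Put $C_0=\V$. For $k\ge1$, let the cone $C_k$ consist of the heads of the edges in $s_k$ and their descendants along edges that are on in run $k$. If $v\notin C_k$, then $u_{v,k}=u_{v,\bar k}$. Thus run $k$ can reuse the value of $v$ from the first run $j$ in the sequence $k,\bar k,\dots,0$ with $v\in C_j$. Call $(v,j)$ \emph{demanded} if it arises in this way from a run $k$ in which $v$ reaches $o$ along edges that are on. A demand-driven reactive engine that keeps its cache evaluates exactly the demanded pairs. Let $m$ be their number.

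In a node sweep, every run has parent $0$ and each site is the set of edges leaving one node. If all edges start on and every node reaches $o$, then
\[
m=|\V|+\sum_s|\V_s^+| .
\]
Persistent mutations have $\bar k=k-1$, and a batch is a single large site. A graft switches an edge off and switches on the edges that connect a new block. Greedy pruning takes $\bar k$ to be the last accepted run. There are finitely many such choices, so Remark~\ref{rem:branch} covers its adaptivity.

\begin{theorem}[Optimality of cone recomputation]
\label{thm:main}
Fix a network, an admissible activation and a workload. For almost every $w$, the following hold.
\begin{enumerate}
\item[(i)] Every differentiable program that agrees with $Y$ on a set of positive measure has at least $m$ wires. The engine uses at most $(\Delta+1)m$, where $\Delta$ is the maximum in-degree.
\item[(ii)] Every elementary program that computes $Y$ on a ball makes at least $m$ calls. For the logistic function, $\tanh$ and SiLU, the engine makes exactly $m$.
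\item[(iii)] For each ball there is $c_0>0$ with the following property. Every differentiable program on that ball with fewer than $m$ wires and a $\Gamma$-Lipschitz Jacobian differs from $Y$ by at least $c_0/(1+\Gamma)$ somewhere on the ball.
\end{enumerate}
\end{theorem}

The proof shows that every demanded pair contributes one algebraically independent entry to the Jacobian of $Y$, and that a wire can supply at most one. We begin with the combinatorics. For a path $\pi$, let $\chi_k(\pi)$ be $1$ if all its edges are on in run $k$, and $0$ otherwise. Paths may start at any node and may have length zero.

\begin{lemma}[Paths separate runs]
\label{lem:paths}
Fix $v\in\V$. The functions $\chi_k$ with $v\in C_k$ are linearly independent on the set of paths ending at $v$.
\end{lemma}

\begin{proof}
For $k\ge1$ put $\delta_k=\chi_k-\chi_{\bar k}$. If $\delta_k(\pi)\neq0$, then $\pi$ contains an edge of $s_k$, and the part after the last such edge is on in both runs. So $v\in C_k$. Conversely, if $v\in C_k$, some path to $v$ begins with an edge of $s_k$ and continues along edges that are on in run $k$. Shorten it to begin at its last edge in $s_k$. The result is on in exactly one of the two runs. Hence $\delta_k\ne0$ exactly when $v\in C_k$.

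Each $\chi_k$ is $\chi_0$ plus the sum of the $\delta_j$ along the sequence $k,\bar k,\dots$. This change of basis is unitriangular, so it suffices to show that $\chi_0$ and the nonzero $\delta_k$ are independent.

Suppose $\lambda_0\chi_0+\sum_k\lambda_k\delta_k=0$. The path of length zero gives $\lambda_0=0$. If the relation is nontrivial, take a shortest $\pi$ with $\lambda_k\delta_k(\pi)\ne0$ for some $k$. For every such $k$, the first edge of $\pi$ belongs to $s_k$. Otherwise that edge is on in both runs, and deleting it preserves $\delta_k(\pi)$. The sites are disjoint, so $k$ is unique and the relation fails at $\pi$.
\end{proof}

\begin{proposition}[Independence of slopes]
\label{prop:slopes}
For almost every $w$, the functions $\varphi'(u_{v,k})$ with $v\in C_k$ are algebraically independent over $\R(\beta)$.
\end{proposition}

\begin{proof}
\emph{Activations satisfying \eqref{eq:tail}.} Take $w$ and $\beta^*$ with positive entries, and follow a ray $\beta^0+t\beta^*$ as $t\to\infty$. Since $\varphi(u)/u\to1$, induction along the graph gives
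\[
\frac{u_{v,k}}t\longrightarrow U_{v,k}:=\sum_{\pi\text{ ending at }v}\chi_k(\pi)\,\beta^*_{\mathrm{start}(\pi)}\prod_{e\in\pi}w_e>0 .
\]
Distinct paths give distinct monomials. By Lemma~\ref{lem:paths}, the polynomials $U_{v,k}$ with $v\in C_k$ are linearly independent. So are their $p$-th powers for $p\ge2$. Indeed, let $v$ be the topologically last node in a relation among the powers. Then $\beta_v^*$ occurs only in the terms belonging to $v$, and differentiating $p-1$ times in $\beta_v^*$ leaves a linear relation among the $U_{v,k}$. We can therefore fix positive $w,\beta^*$ at which the numbers $U_{v,k}^p$ are independent over $\Q$.

Write a supposed algebraic relation as
\[
\sum_\mu P_\mu(\beta)\prod_{v,k}\big(\varphi'(u_{v,k})-1\big)^{\mu_{v,k}}=0
\]
with nonzero polynomials $P_\mu$. Choose $\beta^0$ at which none of them vanishes. Along the ray, the logarithm of the absolute value of term $\mu$ is $-ct^p\big(\sum\mu_{v,k}U_{v,k}^p+o(1)\big)$. These rates are distinct, so one term dominates all the others. This contradiction proves the claim for one $w$.

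At that $w$, the monomials of degree at most $D$ in $\beta$ and the slopes are linearly independent functions of $\beta$. Some square matrix of their values thus has nonzero determinant. The determinant is analytic in $w$, so it is nonzero almost everywhere. Intersect over all $D$.

\emph{Logistic and $\tanh$.} Suppose a rational combination $\sum\lambda_{v,k}u_{v,k}$ is constant in $\beta$ for a set of $w$ of positive measure. It is then constant in $\beta$ for every $w$. Fix a path $\pi$ ending at $v$, and set all weights outside $\pi$ to zero. Differentiate in $\beta_{\mathrm{start}(\pi)}$ and, if $\pi$ has an edge, in its last weight. Only the terms of $v$ survive, and $u_{v,k}$ contributes $\chi_k(\pi)$ times a nonzero function that does not depend on $k$. Hence $\sum_k\lambda_{v,k}\chi_k(\pi)=0$, and Lemma~\ref{lem:paths} gives $\lambda=0$.

For almost every $w$, the $u_{v,k}$ are therefore $\Q$-independent modulo constants. Each is rational in $\beta$ and the exponentials of the others. By Lemma~\ref{lem:ax}, the $e^{u_{v,k}}$ are algebraically independent over $\CC(\beta)$. Finally, $\varphi'(u)$ is a nonconstant rational function of $e^u$.
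\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $J_{k,v}=\partial h_{o,k}/\partial\beta_v$. Backpropagation gives
\[
J_{k,v}=\varphi'(u_{v,k})\,G_{k,v},\qquad G_{k,o}=1,\qquad
G_{k,v}=\sum_{e=(v,v')\text{ on in run }k}w_eJ_{k,v'}\quad(v\ne o).
\]
Suppose $v$ reaches $o$ in run $k$. Keeping only the weights of one such path shows that $G_{k,v}$ is not identically zero in $(w,\beta)$. For almost every $w$, the slope of every demanded pair is thus a rational function of the entries of $J$. By Proposition~\ref{prop:slopes}, some $m$ entries of $J$ are algebraically independent over $\R(\beta)$. Denote them by $J^*$.

\emph{(i)} Label each wire of a differentiable program by the partial derivative of its gate along that wire. Each entry of the program's Jacobian is a sum over paths of products of labels, and this polynomial depends only on the wiring. Any $m$ polynomials in fewer than $m$ variables satisfy a nonzero polynomial relation. There are finitely many wirings with fewer than $m$ wires, once unused constants are removed. Multiplying their relations gives a nonzero polynomial $Q$ that vanishes on the selected Jacobian entries of every such program, at every input.

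The analytic function $Q(J^*(\beta))$ is nonzero, so its zero set is null. Two $C^1$ maps have equal Jacobians at every density point of the set on which they agree. The agreement set of $Y$ and a program with fewer than $m$ wires is therefore null. For the upper bound, use one gate per demanded pair.

\emph{(ii)} The terms of an elementary program with $t$ calls generate a field of transcendence degree at most $t$ over $\CC(\beta)$. By induction on the gates, this field is closed under partial differentiation. It contains $J^*$, whose entries remain independent over $\CC(\beta)$ because they are real. So $t\ge m$. Each of the three named activations is rational in $u$ and $e^u$, which gives the upper bound.

\emph{(iii)} Choose $\beta$ in the ball with $Q(J^*(\beta))\ne0$. The zero set of $Q$ is closed. So there is $\delta>0$, independent of the program, such that the Jacobian of the error at $\beta$ has operator norm at least $\delta$. On a fixed closed ball of radius $r_0$ about $\beta$, that Jacobian is $(\Gamma+\Gamma_0)$-Lipschitz, where $\Gamma_0>0$ is independent of the program. A step of length $h=\min\{r_0,\delta/(\Gamma+\Gamma_0)\}$ in a maximizing direction changes the error by at least $\delta h/2$. At one endpoint the error is at least $\delta h/4$.
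\end{proof}

\begin{corollary}[The sweep ratios are optimal]
Suppose every node reaches the output and a set $S$ of nodes is swept. For logistic, $\tanh$ or SiLU units and almost all weights, the largest speedup in calls of any elementary program over $|S|+1$ full passes is
\[
\frac{(|S|+1)\,|\V|}{|\V|+\sum_{s\in S}|\V_s^+|}.
\]
\end{corollary}

In the layered model of \cite{cost} this tends to $(q+2)/(q+1)$ or $q+2$. Those limits are therefore properties of the problem itself.

\begin{remark}[Finite versus infinitesimal interventions]
Take any bounded-degree network with $N$ nodes and $\Theta(N^2)$ comparable pairs, in which every node reaches the output. All derivatives of its output cost $O(N)$ wires. All single-node ablations cost $\Theta(N^2)$ wires, whatever differentiable primitives are available. Both tasks have $O(N)$ inputs and outputs.
\end{remark}

\section{Exact Cost of a Transformer Sweep}

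We now fix every parameter of the model. The token embeddings are the only input.

\begin{definition}[Transformer sweep]
The input is $X=(x_1,\dots,x_n)\in(\R^d)^n$, with $n\ge2$. Each of $L$ layers has a sublayer of $H$ heads followed by an MLP sublayer. Heads and MLPs are called \emph{components}. A component reads $\nu_i=\Nm(x_i)$ from the stream entering its sublayer, where $\Nm(x)=x/\sqrt{\varepsilon+|x|^2/d}$ and $\varepsilon>0$. A head adds to position $i$ the vector
\[
W_O\sum_{j\le i}\frac{e^{\langle q_i,k_j\rangle}}{\sum_{j'\le i}e^{\langle q_i,k_{j'}\rangle}}\,W_V\nu_j,
\qquad q_i=R_iW_Q\nu_i,\quad k_j=R_jW_K\nu_j .
\]
Queries, keys and values lie in $\R^r$. The $R_i$ are fixed invertible matrices, such as rotary embeddings. An MLP with $f$ neurons adds $W_D(\SiLU(W_G\nu_i)\odot W_U\nu_i)$. The metric is $y=\langle w_{\mathrm{out}},\Nm(x_n)\rangle$ on the final stream. Each component has its own matrices, and $\theta$ collects them together with $w_{\mathrm{out}}$.

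The \emph{sweep} $Y(X)$ lists the clean value $y_\emptyset$ and, for every component $s$, the value $y_s$ obtained when the output of $s$ is replaced by zero.
\end{definition}

In run $s$, the engine evaluates only the sublayers after that of $s$. A head uses the exponents $\langle q_i,k_j-k_i\rangle$ for $j<i$, and an MLP uses the entries of $W_G\nu_i$. In layer $L$ only $i=n$ is needed. One evaluation of the two sublayers of layer $l$ thus makes $A_l$ and $F_l$ calls, where
\[
A_l=H\binom n2,\quad F_l=nf\quad(l<L),\qquad A_L=H(n-1),\quad F_L=f .
\]

\begin{theorem}[Exact call count]
\label{thm:calls}
For almost every $\theta$ and every ball of inputs, the minimum number of calls in an elementary program for the sweep is
\[
m=\sum_{l=1}^L\Big[\big((l-1)(H+1)+1\big)A_l+l(H+1)F_l\Big].
\]
Moreover, for any such program, every exponent of the engine is a rational linear combination of the program's exponents, plus a constant.
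\end{theorem}

The formula counts the engine's calls. Independent passes make $(L(H+1)+1)\sum_l(A_l+F_l)$ calls, which is $(2+O(1/L))\,m$.

Index the engine's calls by $g$, with exponents $a_g$. Replace each $e^{a_g}$ by $e^{a_g+t_g}$, and call the vector $c_g=\partial Y/\partial t_g|_{t=0}$ the \emph{sensitivity} of $g$. The following criterion applies to any elementary program whose calls are exponentials.

\begin{lemma}[Optimality criterion]
\label{lem:criterion}
Suppose the $a_g$ are $\Q$-independent modulo constants, and let $E$ be their $\Q$-span modulo constants. Let $E'$ be the corresponding span for any elementary program computing $Y$. Then $\dim_\Q(E\cap E')\ge\dim_\Q\operatorname{span}_\Q\{c_g\}$.
\end{lemma}

\begin{proof}
At a call, $\dd(e^a)=e^a(\dd a+\eta(a))$. At all other gates, $\dd$ obeys the usual chain rule. Modulo the $\dd x_i$, we therefore have $\dd Y\equiv\sum_gc_g\,\eta(a_g)$. In the same way, the other program expresses $\dd Y$ through forms $\eta(a')$ with $a'\in E'$.

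Let $\ell:E+E'\to\Q$ be linear and zero on $E'$. By Lemma~\ref{lem:ax}, some $\K$-linear functional on $\Omega$ kills every $\dd x_i$ and sends $\eta(a)$ to $\ell(a)$ for all $a\in E+E'$. Applying it to $\dd Y$ gives $\sum_g\ell(a_g)c_g=0$. These relations form a space of dimension $\dim E-\dim(E\cap E')$.
\end{proof}

To verify the hypotheses we specialize the weights. A \emph{unit} is a head or a single MLP neuron. Write $\xi_i$ for the first coordinate of $\nu_i$. As the stream varies, $\xi$ ranges over an open cube. Choose $\zeta,\zeta'\in\R^r$ such that every $\kappa_{ij}=\langle R_i\zeta,R_j\zeta'\rangle$ is nonzero. Rank-one weights then give a head the scores $\tau\kappa_{ij}\xi_i\xi_j$, for any real $\tau$, and the scalar values $\xi_j$.

\begin{lemma}[Spanning outputs]
\label{lem:span}
For all streams $X$ in some nonempty open set, the outputs of any one component span $(\R^d)^n$ as its weights vary.
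\end{lemma}

\begin{proof}
The component can write $(b_1z,\dots,b_nz)$ with $z\in\R^d$ arbitrary. It suffices to obtain scalars $b_i(\tau)$ that are linearly independent functions of $\tau$. Take the $\xi_i$ positive and distinct.

For an MLP use $b_i=\xi_i\SiLU(\tau\xi_i)$. As $\tau\to-\infty$, we have $b_i\sim\tau\xi_i^2e^{\tau\xi_i}$, and the decay rates are distinct.

For a head, let $b_i$ be the softmax average of $\xi_1,\dots,\xi_i$ under the scores above. Then $b_1=\xi_1\neq0$. For generic $\xi$, the numbers $\kappa_{ij}\xi_j$ in each row are distinct. If $j$ and $j'$ give the largest and second largest in row $i\ge2$, then as $\tau\to+\infty$,
\[
b_i(\tau)-b_i(\infty)\sim(\xi_{j'}-\xi_j)e^{-\gamma_i\tau},\qquad
\gamma_i=\xi_i(\kappa_{ij}\xi_j-\kappa_{ij'}\xi_{j'}) .
\]
Each possible polynomial $\gamma_i$ involves $\xi_i$ and no later variable, so for generic $\xi$ these rates are distinct. In a linear relation, subtracting the limit eliminates the coefficients of $b_2,\dots,b_n$. The coefficient of $b_1$ then vanishes too.
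\end{proof}

\begin{lemma}[Independent exponents]
\label{lem:exponents}
The $a_g$ are linearly independent functions of $(X,\theta)$, and they vanish at $X=0$.
\end{lemma}

\begin{proof}
At $X=0$ every stream is zero. Suppose there is a nontrivial relation. Among the units that occur in it, choose one in the latest sublayer. Its matrix $W_Q$, or its row of $W_G$, enters its own exponents linearly and enters no other term. So the terms of this unit sum to zero by themselves.

Specialize its weights so that its exponents, as functions of the incoming stream, are $\xi_i$ for a neuron and $\xi_i(\kappa_{ij}\xi_j-\kappa_{ii}\xi_i)$ for a head. In either case they are linearly independent. Grouping the relation by runs gives
\[
\sum_s\Phi_s(X^s)=0 .
\]
Here $s$ ranges over $\emptyset$ and the components of earlier sublayers, $X^s$ is the incoming stream in run $s$, and $\Phi_s$ is a linear combination of the specialized exponents. We must show that every $\Phi_s$ is zero.

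Setting all earlier output matrices to zero gives $\sum_s\Phi_s=0$ identically. Now restore one earlier component $s$, and let $Z(X)$ be its output. Run $s$ has incoming stream $X$, and every other run has $X+Z(X)$. Hence
\[
\Phi_s(X)=\Phi_s(X+Z(X))
\]
for all weights of $s$. Scale the output matrix of $s$ and differentiate at scale zero. This shows that the gradient of $\Phi_s$ at $X$ is orthogonal to every possible $Z(X)$. By Lemma~\ref{lem:span} and analyticity, $\Phi_s$ is constant, so $\Phi_s=\Phi_s(0)=0$. This holds for every component $s$, and then also for $\emptyset$.
\end{proof}

\begin{lemma}[Independent sensitivities]
\label{lem:sens}
The $c_g$ are linearly independent functions of $(X,\theta)$.
\end{lemma}

\begin{proof}
Suppose $\sum_g\lambda_gc_g=0$. Only clean calls affect $y_\emptyset$. Once their coefficients are known to vanish, the coordinate $y_s$ involves only the calls of run $s$. It therefore suffices to treat one run.

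Fix a unit evaluated in that run and set the output weights of all other units to zero. Their calls then have zero sensitivity. Let $\mathbf e$ be the first coordinate vector, take $w_{\mathrm{out}}=\mathbf e$, and let the unit write $b_i\mathbf e$. For a neuron take $b_i=\xi_i\SiLU(\xi_i)$. For a head take uniform attention, so that $b_i=(\xi_1+\dots+\xi_i)/i$. Put
\[
\psi_i=\sum_{g\text{ of this unit at position }i}\lambda_g\,\frac{\partial b_i}{\partial t_g}\Big|_{t=0}.
\]
For a neuron the derivative is $\xi_i^2\sigma'(\xi_i)$, where $\sigma$ is the logistic function. For a head the derivatives are $(\xi_j-b_i)/i$ for $j<i$, and these are linearly independent. So it suffices to prove $\psi_i=0$. Both $b_i$ and $\psi_i$ are bounded and depend only on $x_1,\dots,x_i$.

Let $\gamma(x)$ be the $(1,1)$ entry of the Jacobian of $\Nm$. It satisfies $0<\gamma(x)\le(\varepsilon+|x|^2/d)^{-1/2}$. The relation reads $\gamma(x_n+b_n\mathbf e)\psi_n=0$. Thus all coefficients at position $n$ vanish, for every unit. This disposes of layer $L$.

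For a unit in an earlier layer, also restore one head of layer $L$. Let it average the first normalized coordinate uniformly and write the result along $\mathbf e$. This head is not ablated in the present run, and its own calls have coefficient zero. After division by a positive factor, the relation becomes
\[
\sum_{i<n}\gamma(x_i+b_i\mathbf e)\,\psi_i=0 .
\]
Suppose $i$ is the largest index with $\psi_i\ne0$. The other terms do not depend on $x_i$, so neither does term $i$. But term $i$ tends to zero as $|x_i|\to\infty$. It is therefore identically zero, which contradicts $\gamma>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:calls}]
By Lemmas~\ref{lem:exponents} and~\ref{lem:sens}, for almost every $\theta$ the $a_g$ are $\Q$-independent modulo constants and the $c_g$ are $\Q$-independent. By analyticity this holds on every ball. Lemma~\ref{lem:criterion} gives $E\subseteq E'$, so any program has at least $\dim E=m$ calls.
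\end{proof}

\begin{corollary}[Patching from a second prompt]
Let run $s$ replace component $s$ by its value on a second input $X'$. For almost every $\theta$, the minimum number of calls for this sweep, as a function of $(X,X')$, lies between $m$ and $m+\sum_l(A_l+F_l)$.
\end{corollary}

\begin{proof}
The engine needs one extra pass, on $X'$. At $X'=0$, the exponents and outputs of that pass vanish, and the other $m$ exponents and sensitivities become those of the ablation sweep. So these $m$ sensitivities are independent, and a relation among all the exponents can involve only the extra pass. Lemma~\ref{lem:exponents} excludes such a relation. Apply Lemma~\ref{lem:criterion}.
\end{proof}

\section{Arithmetic Cost: What Fast Matrix Multiplication Can Save}

In a dense model, most operations belong to matrix products. Theorem~\ref{thm:calls} says that every program computes the engine's exponents up to linear combinations. We use this to show that it also pays for the products that produce them.

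Write $\langle a,b,c\rangle$ for the tensor of multiplying an $a\times b$ matrix by a $b\times c$ matrix, $p\odot\mathcal T$ for the direct sum of $p$ copies of $\mathcal T$, and $\operatorname{rk}$ for tensor rank over $\CC$. The rank is the least number of rank-one matrices whose span contains all slices of the tensor. It is unchanged by extending scalars from $\CC$ to a larger field \cite{bcs}.

\begin{theorem}[Direct sums inside a sweep]
\label{thm:rank}
Suppose $L\ge4$, $f\ge2d$, $Hr\le d$ and $n\ge8r$. Put
\[
L'=\lceil L/2\rceil-1,\qquad S=\lfloor L/4\rfloor(H+1),\qquad n'=\lfloor n/2\rfloor-r-1 .
\]
For almost every $\theta$, any elementary program with $T$ gates that computes the sweep on a ball satisfies
\[
2T\ge\max\Big\{\operatorname{rk}\big(L'\odot\langle d,d,nS\rangle\big),\ \operatorname{rk}\big(L'SH\odot\langle n',r,n'\rangle\big)\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Derivations.} By Theorem~\ref{thm:calls}, the $a_g$ extend to a $\Q$-basis of the span of the program's exponents modulo constants. For a derivation $D$ of $\K$, write $\eta_D(a)=e^{-a}D(e^a)-Da$. Lemma~\ref{lem:ax} lets us prescribe, for a $\CC$-linear derivation, its values on the coordinates and the values of $\eta_D$ on this basis. Let $D_g$ kill the coordinates, with $\eta_{D_g}$ equal to $1$ on $a_g$ and $0$ on the rest of the basis. On the engine's values, $D_g$ acts as $\partial/\partial t_g$ at $t=0$.

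For almost every $\theta$, its entries are algebraically independent over $\Q$. For each entry $w$ of a matrix $W_G$, extend $\partial/\partial w$ from $\Q(\theta)$ to a derivation of $\CC$, and then of $\K$. This is possible in characteristic zero. By adding a $\CC$-linear derivation, we obtain $D_w$ that kills the coordinates and has $\eta_{D_w}=0$ on the basis.

Let $D$ be any $D_g$ or $D_w$. Then $D(\CC)\subseteq\CC$. The map $\eta_D$ is $\Q$-linear and sends constants to constants, so $\eta_D(a)\in\CC$ for every exponent $a$ of the program. With $D$ ranging over both families, define
\[
\nabla F=(D_gF)_g,\qquad \nabla'F=(DF)_D,\qquad B(F)=(D_gDF)_{g,D}.
\]

\emph{Two rank-one matrices per gate.} The map $B$ is additive and vanishes on coordinates and constants. It satisfies
\[
B(FG)=F\,B(G)+G\,B(F)+\nabla F\otimes\nabla'G+\nabla G\otimes\nabla'F ,
\]
which handles products and quotients. Next put
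\[
\Lambda(F)=\big(D_g(DF/F)\big)_{g,D}=B(F)/F-\nabla F\otimes\nabla'F/F^2 .
\]
If $G^k=F$, then $\Lambda(F)=k\Lambda(G)$. At a call, $\Lambda(e^a)=B(a)$, because $\eta_D(a)$ is constant. By induction, $B$ maps all terms of the program into a $\K$-space $\mathcal L$ spanned by at most $2T$ rank-one matrices. By Theorem~\ref{thm:calls}, every $B(a_g)$ lies in $\mathcal L$.

\emph{Independent streams.} Consider the $L'S$ pairs $(l,s)$ with $L/2<l<L$ and $s$ a component in a layer at most $L/4$. Take the $nd$ entries of $\nu$ read by the attention sublayer of layer $l$ in run $s$. We claim that their vectors $\nabla\nu$, over all these pairs, are independent over $\K$. We claim the same, separately, for the entries read by the MLP sublayers.

Assign to $(l,s)$ the coordinates $g$ of the MLP calls in layer $l-1$ of run $s$. Such a call affects only later values in its own run, so the resulting matrix is block triangular. A diagonal block is the product of the invertible Jacobian of $\Nm$, the matrix $I_n\otimes W_D$, and a diagonal matrix with nonzero entries. For the MLP inputs there is one more factor, the Jacobian of the intervening attention sublayer. Its determinant equals $1$ when the $W_O$ vanish, so it is a nonzero function of $X$ for almost every $\theta$. Since $W_D$ has rank $d$, each diagonal block has full row rank. This proves the claims.

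\emph{The MLP products.} For the exponents $W\nu_i$, where $W=W_G$, the product rule gives
\[
B\big((W\nu_i)_a\big)=\sum_cW_{ac}B(\nu_{ic})+\sum_c\nabla\nu_{ic}\otimes\nabla'W_{ac}.
\]
Since $f\ge2d$, there is a $d\times f$ matrix $\Pi$ of rank $d$ with $\Pi W=0$. Hence $\mathcal L$ contains
\[
\sum_c\nabla\nu_{ic}\otimes\widetilde W_{bc},\qquad\text{where }\widetilde W_{bc}=\sum_a\Pi_{ba}\nabla'W_{ac}.
\]
The $\nabla'W_{ac}$ are distinct coordinate vectors, so the $\widetilde W_{bc}$ are independent over all $b$, $c$ and layers. The $\nabla\nu_{ic}$ are independent over all positions, coordinates, runs and layers. After a linear map on each side, the displayed matrices are exactly the slices of $L'\odot\langle d,d,nS\rangle$. This gives the first bound.

\emph{The attention products.} Keep only the columns $D=D_g$, so that $\nabla'=\nabla$. For $2\le j\le n/2<i$, put $\tilde k_j=k_j-k_1$. Then $\langle q_i,\tilde k_j\rangle$ is a difference of two exponents. In a layer, the stacked query matrices have rank $Hr$, and so do the stacked key matrices. The vectors $\nabla q_{ic}$ and $\nabla\tilde k_{jc}$ are therefore jointly independent over all heads and pairs $(l,s)$.

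For each head and pair, choose $n'$ independent vectors $\alpha$ over $\K$ with $\sum_i\alpha_iq_i=0$. Choose likewise $n'$ independent vectors $\alpha'$ with $\sum_j\alpha'_j\tilde k_j=0$. The terms containing $B(q_{ic})$ or $B(\tilde k_{jc})$ then cancel, leaving
\[
\sum_{i,j}\alpha_i\alpha'_jB\big(\langle q_i,\tilde k_j\rangle\big)
=\sum_{c=1}^r\big(Q_{\alpha c}\otimes K_{\alpha'c}+K_{\alpha'c}\otimes Q_{\alpha c}\big),
\]
where $Q_{\alpha c}=\sum_i\alpha_i\nabla q_{ic}$ and $K_{\alpha'c}=\sum_j\alpha'_j\nabla\tilde k_{jc}$. All these vectors are independent. Apply to the left factor a linear map that fixes every $Q_{\alpha c}$ and kills every $K_{\alpha'c}$. What remains are the slices of $L'SH\odot\langle n',r,n'\rangle$.
\end{proof}

Let $M(a,b,c)$ be the least number of arithmetic operations for the product $\langle a,b,c\rangle$.

\begin{corollary}[The exponent of an exact sweep]
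\label{cor:exponent}
In Theorem~\ref{thm:rank}, suppose also that $f=O(d)$, that each $R_i$ has $O(r)$ nonzero entries, and that $d,r,L,H$ are within constant factors of fixed nonnegative powers of $n$. For almost every $\theta$, the minimum number of gates for the sweep is
\[
n^{\pm o(1)}\Big(L\cdot M(d,d,LHn)+L^2H^2\cdot M(n,r,n)\Big).
\]
\end{corollary}

\begin{proof}
We use two standard facts. First, for rectangular matrix multiplication of a fixed shape, the arithmetic cost and the asymptotic rank $\widetilde{\operatorname{rk}}(\mathcal T)=\lim_k\operatorname{rk}(\mathcal T^{\otimes k})^{1/k}$ have the same exponent, and this exponent is symmetric in the three dimensions \cite{lotti,bcs}. Second, $\operatorname{rk}(p\odot\mathcal T)\le t$ implies $\operatorname{rk}(p\odot\mathcal T^{\otimes k})\le p\lceil t/p\rceil^k$ \cite{schonhage}.

The second fact gives $\operatorname{rk}(p\odot\mathcal T)\ge p\,\widetilde{\operatorname{rk}}(\mathcal T)/2$. Since $L'=\Theta(L)$, $S=\Theta(LH)$ and $n'=\Theta(n)$, Theorem~\ref{thm:rank} yields the lower bound.

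For the upper bound, process all $O(LH)$ runs together, layer by layer. Applying a layer's weight matrices to all $O(LHn)$ vectors costs $O(M(d,d,LHn))$. Each head in each run needs the two products $\langle n,r,n\rangle$ and $\langle n,n,r\rangle$. The remaining work is $O(Hn^2+nd)$ per layer and run, which these terms absorb.
\end{proof}

\section{Finite Precision: What Survives Approximation}

The preceding bounds leave room for algorithms that tolerate a fixed error. In the worst case such algorithms face the same cost, assuming the Strong Exponential Time Hypothesis (SETH).

We use a standard consequence of SETH, obtained by sparsification and splitting the variables into four groups \cite{ipz,williams}. Let $\mathcal A,\mathcal B,\mathcal C,\mathcal D\subseteq\{0,1\}^k$ have sizes that are, up to constants, fixed positive powers of $n$. For every $\delta>0$ there is a dimension $k=O(\log n)$ at which time $O((|\mathcal A||\mathcal B||\mathcal C||\mathcal D|)^{1-\delta})$ does not suffice to decide whether some quadruple is \emph{orthogonal}, meaning $\sum_ta_tb_tc_td_t=0$.

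\begin{theorem}[Detecting one influential head]
\label{thm:seth}
Assume SETH, and fix $\gamma,\delta>0$. Consider transformers with $L\ge3$, $LH=\Theta(n^\gamma)$, $R_i=I$, $\varepsilon=1$ and $d,r,f=O(\log n)$, whose weights and inputs are rationals of $O(\log n)$ bits. The implied constants may depend on $\gamma$ and $\delta$. No algorithm running in time $O((LHn)^{2-\delta})$ distinguishes the following two cases:
\begin{enumerate}
\item[(a)] some head $s$ has $|y_s-y_\emptyset|\ge3/4$;
\item[(b)] every head $s$ has $|y_s-y_\emptyset|\le1/4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $L_0=\lfloor(L-1)/2\rfloor$. Take $|\mathcal A|=|\mathcal B|=HL_0$ and $|\mathcal C|=|\mathcal D|=\lfloor(n-1)/2\rfloor$. Append a coordinate equal to $0$ on $\mathcal A$ and to $1$ on the other three sets. This does not change the answer. We first omit normalization.

Token $i$ holds a constant $1$, a flag $\sigma_i$, vectors $c^i,d^i$, and registers $\alpha^i,\pi^i,\rho_i,o_i$. Token $1$ has $\sigma_1=1$ and $c^1=d^1=0$. The others have $\sigma_i=0$, $c^i\in\mathcal C$ and $d^i\in\mathcal D$. Among them, the first half lists all of $\mathcal D$ and the second half lists all of $\mathcal C$. Initially $\alpha^i=\mathbf1-\sum_{a\in\mathcal A}(\mathbf1-a)$, and the other registers are zero. The model has four stages, and all unused weights are zero.
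\begin{enumerate}
\item The heads of the first $L_0$ layers are indexed by $a\in\mathcal A$. Head $a$ averages the constant coordinate and adds $\mathbf1-a$ to $\alpha^i$. Afterwards $\alpha^i=a$ if head $a$ was ablated, and $\alpha^i=\mathbf1$ if none of these heads was.
\item The MLP of layer $L_0$ writes $\pi^i=\alpha^i\odot c^i$, using $\SiLU(u)-\SiLU(-u)=u$.
\item The heads of the next $L_0$ layers are indexed by $b\in\mathcal B$. Head $b$ has scores $-\tau(\sum_t\pi^i_tb_td^j_t+\sigma_j/2)$ and values $1-\sigma_j$. It adds its result to $\rho_i$.
\item One head of layer $L$ has scores $\tau(\rho_j+\sigma_j/2)$ and values $1-\sigma_j$. It writes to $o_i$, and the metric reads $o_n$.
\end{enumerate}
In stage 3, the result of head $b$ at position $i$ is within $ne^{-\tau/2}$ of the indicator that $(\alpha^i,b,c^i,d^j)$ is orthogonal for some $2\le j\le i$. Take $\tau=O(\log n)$ large enough. Then $y$ is within $1/20$ of $1$ if the ablated head is some $a\in\mathcal A$ that belongs to an orthogonal quadruple. In the clean run, and for every other ablated head, $y$ is within $1/20$ of $0$. Here the appended coordinate excludes orthogonality when $\alpha^i=\mathbf1$.

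To restore normalization, multiply $X$, $W_O$ and $W_D$ by $\mu$, and divide all other weights by $\mu$. Measured in units of $\mu$, the network is the one above, except that each vector $x$ is multiplied by $(1+\mu^2|x|^2/d)^{-1/2}$ when it is read. This factor is at most $1$, so all registers stay polynomially bounded, and the factor is then within $\mu^2n^{O(1)}$ of $1$. Each of the four stages is a sum of polynomially many maps of earlier registers, with polynomial Lipschitz constants on this range. A sufficiently small $\mu=n^{-O(1)}$ thus changes every output by at most $1/20$.

Case (a) now holds if an orthogonal quadruple exists, and case (b) holds otherwise. The construction takes time $(LH+n)\log^{O(1)}n$, and the number of quadruples is $\Theta((LHn)^2)$.
\end{proof}

At these dimensions, one forward pass per head uses $(LHn)^2\log^{O(1)}n$ operations, so the exponent matches that of the direct method.

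\section{Limitations}

The unconditional bounds concern exact real arithmetic and continuously varying inputs. They do not apply to a finite list of prompts, whose results could be tabulated. Theorem~\ref{thm:main} counts the biases as inputs. Some such convention is needed with arbitrary gates, because a fully fixed network with one input is itself a single gate. Theorems~\ref{thm:calls} and~\ref{thm:rank} fix all parameters but restrict the gates to elementary ones. For dense graphs, the wire bound leaves a gap equal to the in-degree. ReLU activations and weight sharing between components are not covered.

The exceptional weights form a null set, but we do not certify that a given trained model lies outside it. Rational weights can create rational relations among exponents, which trade calls for roots and powers. The constant in Theorem~\ref{thm:main}(iii) may be extremely small. Theorem~\ref{thm:seth} allows constant error, but it is conditional and concerns worst-case weights. None of these results prevents approximate attribution from working well on trained models. Finding checkable conditions that guarantee this remains open.

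\section{Conclusion}

The sum of downstream cone sizes was introduced as the cost of one engine. For smooth networks and almost all weights, it is also a lower bound for every exact differentiable program. For transformers, the engine uses exactly the minimum number of exponentials, and batching with fast matrix multiplication attains the optimal arithmetic exponent in the range of dimensions we treat. A substantially faster sweep must therefore approximate or exploit special weights. Under SETH, approximation alone does not suffice in the worst case.

\begin{thebibliography}{99}
\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93, 1971.
\bibitem{bs} W. Baur and V. Strassen. The complexity of partial derivatives. \emph{Theoret. Comput. Sci.} 22, 1983.
\bibitem{bcs} P. B\"urgisser, M. Clausen and M. A. Shokrollahi. \emph{Algebraic Complexity Theory}. Springer, 1997.
\bibitem{conmy} A. Conmy, A. Mavor-Parker, A. Lynch, S. Heimersheim and A. Garriga-Alonso. Towards automated circuit discovery for mechanistic interpretability. \emph{NeurIPS}, 2023.
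\bibitem{fhm} G. S. Frandsen, J. P. Hansen and P. B. Miltersen. Lower bounds for dynamic algebraic problems. \emph{Inform. and Comput.} 171, 2001.
\bibitem{gsy} D. Grigoriev, M. Singer and A. Yao. On computing algebraic functions using logarithms and exponentials. \emph{SIAM J. Comput.} 24, 1995.
\bibitem{harel} D. Harel and B. Krishnamurthy. Is there hope for linear time fault simulation? \emph{FTCS}, 1987.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\bibitem{cost} A. Khemais. Cost accounting for reactive computational graphs: exhaustive sweeps, sequential mutation, and the backward-locality gap. arXiv:2607.18323, 2026.
\bibitem{ceiling} A. Khemais. A universal sweep-ratio ceiling for activation patching: cache-replay restoration and circuit discovery in persistent computational graphs. arXiv:2612.31863, 2026.
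\bibitem{kirby} J. Kirby. Exponential algebraicity in exponential fields. \emph{Bull. London Math. Soc.} 42, 2010.
\bibitem{atp} J. Kram\'ar, T. Lieberum, R. Shah and N. Nanda. AtP*: an efficient and scalable method for localizing LLM behaviour to components. arXiv:2403.00745, 2024.
\bibitem{lin} Y. Lin and D. Myrisiotis. Transformers are hard for machines, not only for circuits. arXiv:2612.33089, 2026.
\bibitem{lotti} G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. \emph{Theoret. Comput. Sci.} 23, 1983.
\bibitem{meng} K. Meng, D. Bau, A. Andonian and Y. Belinkov. Locating and editing factual associations in GPT. \emph{NeurIPS}, 2022.
\bibitem{reps} T. Reps, T. Teitelbaum and A. Demers. Incremental context-dependent analysis for language-based editors. \emph{ACM TOPLAS} 5, 1983.
\bibitem{rosenlicht} M. Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65, 1976.
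\bibitem{saha} B. Saha, Y. Xu, C. Ye and H. Yu. On the computational hardness of transformers. arXiv:2603.11332, 2026.
\bibitem{schonhage} A. Sch\"onhage. Partial and total matrix multiplication. \emph{SIAM J. Comput.} 10, 1981.
\bibitem{shoup} V. Shoup and R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. \emph{Comput. Complexity} 6, 1997.
\bibitem{strassen} V. Strassen. Vermeidung von Divisionen. \emph{J. Reine Angew. Math.} 264, 1973.
\bibitem{williams} R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. \emph{Theoret. Comput. Sci.} 348, 2005.
\bibitem{zhang} L. Zhang and J. Wang. When attribution patching lies: diagnosis and a second-order correction. arXiv:2606.09899, 2026.
\end{thebibliography}

\end{document}
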